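# Tight Horizon Bounds for Temporal Logic Planning of Weakly Coupled Multi-Agent Systems under Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a team of planar agents may need to complete individual temporal logic tasks while preserving every initial communication link. The workspace consists of $n$ hexagonal regions, and the sensing radius is $\rho$ region widths. The $N$ agents are points that may wait, and their coupling terms are at most half the input bound. The tasks are untimed apart from one deadline, whose smallest feasible value is the *horizon*. For a chain of agents, large $\rho$, and a square workspace of side at least a constant times $N^2\rho$, two tight bounds are proved. First, there is one fixed formula for which the worst-case horizon is $n\,\Theta(\rho)^{2(N-1)}$, the order of the size of the product transition system. On the hard instances, any purely decentralized abstraction must give a single agent that many states. Second, for reach-avoid tasks the worst-case horizon is $n\,\Theta(\rho)^{N-1}$, so the exponent is exactly halved. For fixed $N$, the second bound is tight for every connected neighbor graph.

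**Keywords:** multi-agent systems, connectivity maintenance, temporal logic, lower bounds.

## I. Introduction

Temporal logic planning for a team of robots usually starts from a finite transition system for each robot. When the robots constrain each other, a plan is sought in the product of these systems. The product is large, and much effort has gone into avoiding it. In this work we ask how much of it can be avoided when the agents are tied by a requirement such as "robots 1 and 2 must always stay within sensing range".

Nikou, Heshmati-alamdari, Verginis and Dimarogonas [1] study $N$ coupled agents in a workspace of $n$ hexagons. Each agent has its own task in Metric Interval Temporal Logic (MITL), and agents that start as neighbors must remain neighbors. The related method of [2] needs a product system, whereas [1] plans on one Weighted Transition System (WTS) per agent, with one state per region. The stated complexity is
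$$O\big(M\,n\,6^N\,2^{|\varphi_{\max}|}\big), \tag{1}$$
where $M$ is the number of steps and $\varphi_{\max}$ is the longest formula. The method is not claimed to find a plan whenever one exists, and $M$ is left as a parameter.

Connectivity constraints are known to make planning hard. When the communication graph only has to remain connected, plan existence is PSPACE-complete [3], even on subgraphs of three-dimensional grids with range-based links [4]. Parameterized algorithms, one of which enumerates all connected configurations, are given in [5]. Prescribed links occur in the Fréchet distance literature. There, [6] searches a product of complexes, and [7] obtains subquadratic approximation algorithms for two curves of low density. For the model of [1], the best general upper bound on plan length that we know of is the number of connected configurations. We are not aware of earlier tight bounds in terms of the sensing radius $\rho$.

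We give such bounds for weakly coupled agents that may wait, in a sufficiently large square workspace. Our first result is an example with one fixed formula in which a chain of agents needs $n(c\rho)^{2(N-1)}$ steps. Hence the factor $M$ in (1) can be as large as the product system, up to a constant factor per agent. The same example bounds the size of every purely decentralized abstraction from below. Our second result shows that reach-avoid tasks behave differently. For fixed $N$ and every connected neighbor graph, their worst-case horizon is $\Theta(n\rho^{N-1})$. No complexity-theoretic hypothesis is used.

Three earlier ideas enter the proofs. The reach-avoid upper bound adapts the chain-of-facets induction of Larman [8] and Barnette [9] for polytope diameters. The step added here charges the cost of a facet to groups of agents whose links are nearly taut. The matching example uses nested zigzags, as in the mountain climbing problem [10]. In the first example, a forward-moving agent limits how far its neighbor can step back. This effect is familiar from Fréchet distance constructions such as [11], and we use it to build a counter.

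Section II fixes notation and Section III states the problem. Section IV contains the results, and Section V illustrates them. Section VI concludes. The lemmas are proved in the appendices.

## II. Notation and Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. A quantity is $n\,\Theta(\rho)^p$ if it lies between $n(c\rho)^p$ and $n(C\rho)^p$.

### B. Partition

The workspace $W$ is a union of $n$ closed hexagons of the regular tiling, called *regions*. The unit of length is the distance between adjacent centers. A region therefore has diameter $2/\sqrt3<2$.

### C. Temporal Logic and Büchi Automata

We use MITL in the point-wise semantics, with operators $\bigcirc_I$, $\Diamond_I$, $\square_I$ and $\mathcal U_I$, as in [1]. A formula is *untimed* if every interval $I$ is $[0,\infty)$, and the subscript is then omitted. Untimed formulas are formulas of Linear Temporal Logic. For each of them there is a finite Büchi automaton that accepts exactly the infinite words satisfying it [12].

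## III. Problem Formulation

### A. System Model

There are $N\ge2$ agents with positions $x_i\in W$ and a common sensing radius $\rho\ge1$. Agents $i$ and $j$ are *neighbors* if $\|x_i(0)-x_j(0)\|<\rho$. The neighbor graph $\mathcal G$ is assumed connected. It is a *chain* if its edges are $\{k,k+1\}$ for $1\le k<N$. The dynamics are
$$\dot x_i=f_i(x_i,\bar x_i)+u_i,\qquad \|u_i\|\le u_{\max}, \tag{2}$$
where $\bar x_i$ lists the positions of the neighbors of $i$. At all times we require
$$\|x_i-x_j\|<\rho\quad\text{for every edge }\{i,j\}\text{ of }\mathcal G. \tag{3}$$

**Assumption 1** (Weak coupling). Each $f_i$ is Lipschitz, and $\|f_i\|\le u_{\max}/2$.

This assumption is in force throughout. Choose the unit of time so that $u_{\max}=2$. Then no agent moves faster than $3$. Conversely, every piecewise linear motion $\gamma$ with speeds at most $1$ is produced by the inputs $u_i=\dot\gamma_i-f_i(x_i,\bar x_i)$.

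The next assumption is needed only for the lower bounds.

**Assumption 2** (Size). $W$ consists of the regions that meet a square of side $\ell$. Moreover, $\rho\ge C_0$ and $\ell\ge C_0N^2\rho$, where $C_0$ is a sufficiently large absolute constant.

### B. Specification

Each agent has its own atomic propositions and its own labeling of the regions. Its trajectory comes with regions $D_i(0),D_i(1),\dots$ and times $0=\tau_i(0)<\tau_i(1)<\dots$ tending to infinity. Consecutive regions are distinct, and $x_i(t)\in D_i(\mu)$ on $[\tau_i(\mu),\tau_i(\mu+1))$. During this interval the agent *occupies* $D_i(\mu)$. The labels of these regions form the word of the agent.

The task of agent $i$ is
$$\varphi_i=\psi_i\wedge\Diamond\,\mathrm{goal}_i ,$$
where $\psi_i$ is untimed. It is a *reach-avoid task* if $\psi_i=\square\,\mathrm{free}_i$. A *solution* is a trajectory of (2) that satisfies (3) and all the tasks.

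**Definition 1.** The *horizon* $M^\star$ of a solvable instance is the infimum, over all solutions, of the time by which every agent has entered one of its goal regions.

Equivalently, $M^\star$ is the infimum of the deadlines $M$ for which the MITL tasks $\psi_i\wedge\Diamond_{[0,M]}\mathrm{goal}_i$ can be met together. The relaxed timed words of [1] give the same threshold, since a relaxed time stamp never precedes the entry into its region.

### C. Problem Statement

**Problem 1.** Determine the largest possible horizon in terms of $n$, $\rho$ and $N$, both for formulas of constant size and for reach-avoid tasks.

**Remark 1.** As in [1], collisions are not modeled. Unlike the abstraction of [1], we allow an agent to wait in a region. Waiting and Assumption 1 are used to construct solutions. Our lower bounds on the number of region changes hold for all continuous motions that satisfy (3) and the tasks, whatever the dynamics.

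## IV. Proposed Solution

The analysis has four parts.

1. The product abstraction gives a general upper bound (Section IV-A).
2. A fixed formula attains this bound (Section IV-B).
3. Reach-avoid tasks have exactly half the exponent (Section IV-C).
4. The consequences for decentralized planning are derived (Section IV-D).

### A. The Product Abstraction

For a tuple of regions $\mathbf D=(D_1,\dots,D_N)$, let $X(\mathbf D)$ be the set of points of $D_1\times\dots\times D_N$ that satisfy (3). This set is convex.

**Definition 2.** The *product graph* $\mathcal P$ has a vertex for every $\mathbf D$ with $X(\mathbf D)\neq\emptyset$. Two vertices are adjacent if their sets intersect.

**Property 1.** $\mathcal P$ has at most $n(C\rho)^{2(N-1)}$ vertices. The tuples occupied along a solution form a walk in $\mathcal P$. Conversely, a walk with $p$ vertices can be executed in time $2p$, from any point of its first set to any point of its last set.

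*Proof.* Choose the regions along a spanning tree of $\mathcal G$. There are $n$ choices at the root and $O(\rho^2)$ at every other agent. At a switching time the configuration lies in the sets of both tuples, so these are adjacent. Finally, each convex set can be crossed along a segment in two time units. ∎

**Lemma 1.** If every $\psi_i$ has a Büchi automaton with at most $q$ states, then every solvable instance has $M^\star\le q^N n(C\rho)^{2(N-1)}$.

*Proof.* See Appendix A. ∎

### B. A Fixed Formula That Needs the Whole Product

#### 1) Roadmaps

A *roadmap* is a finite directed graph without isolated nodes, drawn in the plane with straight arcs. It has a start node and a final node. Crossings create no connections, and distinct nodes may have the same position. A *tour* begins at the start node and moves continuously along the arcs in their direction, possibly with pauses. The roadmap has *congestion* at most $K$ if every unit square meets at most $K$ arcs.

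**Lemma 2.** For every $K$ there are a number $\kappa$ and an untimed formula $\psi$ with the following property. Measure lengths in units of $\kappa$ region widths. For every roadmap of congestion at most $K$ that lies in $W$, at distance at least $5$ from its boundary, there are a labeling and an initial position such that:

(a) Every trajectory satisfying $\psi\wedge\Diamond\,\mathrm{goal}$ is at all times within distance $5$ of a tour. It first enters the goal when this tour first reaches the final node.

(b) Every piecewise linear tour that ends at the final node is, after a sufficient uniform slowdown, followed within distance $5$ by such a trajectory.

*Proof.* See Appendix B. ∎

We use these larger units for the rest of Section IV-B and in Appendices B–F. The sensing radius becomes $r=\rho/\kappa$. Call two points *far* if their distance exceeds $r+10$, and *close* if it is below $r-10$. By Lemma 2, a solution yields tours in which neighbors are never far. Conversely, tours to the final nodes in which neighbors are always close yield a solution.

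#### 2) Station Geometry

The roadmaps are built from copies of one gadget, called a *station*. In a station, agent $k+1$ can visit certain outlying points, its *gates*, only while agent $k$ is near a matching point, called a *key*.

Identify the plane with $\mathbb C$, put the center of the station at $0$, and let $\omega=e^{2\pi\mathrm i/3}$. Define
$$g_{\mathsf w}=\frac12+\frac{24+7\mathrm i}{25},\qquad g_{\mathsf r}=\frac12+\frac{24-7\mathrm i}{25}.$$
Both have modulus $\beta=\sqrt{2.21}\approx1.487$, and their arguments lie within $11^\circ$ of zero. Let $g_1,g_2$ be two distinct points strictly between them on the short arc of the circle $|z|=\beta$. For $a\in\{\mathsf w,\mathsf r,1,2\}$ put
$$b_a=(\beta-1+\eta)\,g_a/\beta ,$$
where $\eta\in(0,0.01)$ is a small constant. Gate $a$ of agent $k$ is $r\omega^kg_a$. Key $a$ of agent $k$ is $r\omega^{k+1}b_a$.

#### 3) Drivers and Registers

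Let $m=\lfloor\varepsilon r\rfloor$, where $\varepsilon>0$ is a small constant. In each station, the roadmap of an agent consists of a *driver* and a *register*. We describe the driver of agent $k$ and the register of agent $k+1$ in coordinates rotated so that $\omega^k$ becomes $1$. The register of agent $1$ is obtained by taking $k=0$.

A *trip* from $o$ to $p$ is the path $o\to o+p\to o$ on three distinct nodes. Its middle node is its *tip*. Let $o_s=400\,\mathrm i s$ for $0\le s\le2m$. The driver of agent $k$ has the following routes.

- **Write$(s)$**, for $1\le s\le2m$, is a trip from $o_s$ to gate $\mathsf w$.
- **Read$(s)$**, for $0\le s\le 2m$, consists of trips from $o_s$ to gate $\mathsf r$, key $1$ and key $2$, in this order. It is followed by Write$(s)$ if $s\ge1$, and by Close if $s=0$.
- **Open** is a trip from $0$ to key $\mathsf w$, followed by an arc to the start of Write$(m)$.
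- **Close** is a trip from $0$ to key $\mathsf r$. An arc of length zero leads from its end to the start of Open.

A path $o_{2m}\to\dots\to o_1$ runs through the ends of the Write routes and continues to the entrance of the agent's own register. The exit of that register leads to a path $o_0\to\dots\to o_{2m}$ through the starts of the Read routes.

For the register of agent $k+1$, put $H=1000m$ and
$$(\delta_0,\dots,\delta_{2m})=(-1,1,-2,2,\dots,-m,m,1),$$
$$h_v=\frac{7r}{25}+200\,\delta_v+100,\qquad \xi_v=\frac{73r}{50}-\sqrt{r^2-h_v^2}.$$
*Lap* $v$, for $0\le v\le2m$, is the translate by $\mathrm iv$ of the path
$$-\mathrm iH\to\xi_v-\mathrm iH\to\xi_v+\mathrm iH\to\mathrm iH\to r\omega g_1\to0\to r\omega g_2\to-\mathrm iH .$$
Its first three arcs form its *bay*, and its second arc is its *track*. Its two outlying nodes are its tips at gates $1$ and $2$. An arc joins the end of each lap to the start of the next one, cyclically. The entrance of the register is the start of lap $0$, and the exit is the end of lap $2m$.

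Arcs of a station that belong to neither a trip nor a lap are called *central*.

Place the stations on a square grid of spacing $10r$ in the right half of $W$. By Assumption 2 there is room for $cn/\rho^2$ of them. Connect them in series by polygonal corridors of bounded congestion, the same for all agents. A corridor leads from the end of Close to the start of the next Open. It leaves along the ray of argument $\pi/3$ and arrives along the ray of argument $\pi$. Otherwise it keeps distance at least $3r$ from all centers.

The first station is in the leftmost column. Agent $k$ starts at distance $3kr/4$ to the left of its center, and one arc leads from there to Open. Thus $\mathcal G$ is a chain. The final node is the end of Close in the last station.

**Definition 3.** A *passage* of an agent is the part of its tour from a tip at gate $\mathsf w$ to the next tip at gate $\mathsf r$.

A passage runs through the agent's register and contains no trip to a key.

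**Lemma 3.** For suitable $\eta$ and $\varepsilon$ and all large $r$, the congestion is bounded by an absolute constant $K$, and $r/4\le h_v\le r/3$. Moreover, the following hold in each station.

- **(G1)** A tip of agent $k+1$ at gate $a$ is far from the whole roadmap of agent $k$, except for interior points of its trips to key $a$ in this station.
- **(G2)** The tips of agent $k$ at gates $\mathsf w$ and $\mathsf r$ are far from every point of a passage of agent $k+1$ outside the bays.
- **(G3)** A tip of agent $k$ at key $a$ is close to all points of the arcs that take agent $k+1$ to and from gate $a$.
- **(G4)** The tracks of agent $k+1$ are close to the register and the central arcs of agent $k$. Points within distance $2H$ of the center are close to all central arcs, bays and trips to keys.

*Proof.* See Appendix C. ∎

We apply Lemma 2 with this $K$. Hence $\kappa$ and $\psi$ do not depend on $N$, $\rho$ or $n$.

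#### 4) Counting Passages

All Write routes merge, so the roadmap of agent $k$ forgets $s$ during a passage. The value survives in the position of agent $k+1$ along a track.

**Lemma 4.** Let $r$ be large.

(a) Suppose that agent $k$ visits the tip of Write$(s)$ and later the first tip of Read$(s')$. Suppose also that agent $k+1$ stays in the bay of lap $v$ throughout, and is never far from agent $k$. Then $s'\ge s-\delta_v$.

(b) If $s'=s-\delta_v$, with $1\le s\le 2m$ and $0\le s'\le 2m$, then some point of track $v$ is close to all points of both of these trips.

*Proof.* See Appendix D. ∎

The numbers $\delta_v$ sum to $1$. A full cycle of $2m+1$ laps therefore lowers $s$ by at most one, while $s$ has to fall from $m$ to $0$. This leads to the following lemma.

**Lemma 5.** If agents $k$ and $k+1$ are never far, then every passage of agent $k+1$ contains at least $m(2m+1)$ passages of agent $k$.

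*Proof.* See Appendix E. ∎

**Lemma 6.** There are tours to the final nodes in which neighbors are always close.

*Proof.* See Appendix F. ∎

**Theorem 1.** There is an untimed formula $\psi$ with the following property. Under Assumptions 1 and 2, there is a solvable instance in which $\mathcal G$ is a chain, every $\psi_i$ is a copy of $\psi$, and
$$M^\star\ge n(c\rho)^{2(N-1)} .$$
In every solution of this instance, agent $1$ changes region at least $n(c\rho)^{2(N-1)}$ times before agent $N$ enters its goal. Conversely, under Assumption 1, every solvable instance with this formula has $M^\star\le n(C\rho)^{2(N-1)}$.

*Proof.* The instance above is solvable by Lemmas 2(b) and 6. Take any solution and its tours from Lemma 2(a).

Agent $N$ makes a passage in every station before it reaches the final node. By Lemma 5, each such passage contains at least $m^{2(N-1)}$ passages of agent $1$. Each of these contains at least $2m+1$ laps. During each lap agent $1$ is displaced by at least $r$, that is, by $\rho$ region widths. This takes time at least $\rho/3$ and at least $\rho-2$ region changes.

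Both totals are therefore at least
$$\frac{cn}{\rho^2}\cdot m^{2N-1}\cdot\frac{\rho}{3}.$$
Since $m\ge c\rho$, the lower bounds follow. The upper bound is Lemma 1. ∎

### C. Reach-Avoid Tasks

The counter relies on tracks that can be traveled in one direction only. Under reach-avoid tasks every motion can be reversed. We show that it then suffices to count groups of agents whose links are nearly taut. Each further member of such a group has $O(\rho)$ possible regions instead of $O(\rho^2)$.

Let $A=(A_1,\dots,A_N)$, where $A_i$ is a set of regions. Let $\mathcal P(A)$ be the subgraph of $\mathcal P$ induced by the tuples with $D_i\in A_i$ for all $i$. Agent $i$ is *pinned* if $|A_i|=1$. Let $Y$ be a connected component of $\mathcal P(A)$, and let $\operatorname{len}(Y)$ be its diameter plus one.

**Definition 4.** Let $i$ be an unpinned agent and $E$ a region. An $(i,E)$-*facet* of $Y$ is a component of the subgraph of $Y$ induced by the tuples with $D_i=E$.

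Such a facet is a component of $\mathcal P(A')$, where $A'$ is obtained by replacing $A_i$ with $\{E\}$. We always regard it in this way.

**Definition 5.** A *taut sequence* of $Y$ is a list $\sigma=((i_1,E_1),\dots,(i_t,E_t))$, with $t\ge1$, in which the agents are distinct and $i_1$ is unpinned. It must have a *witness* $\mathbf D\in Y$, $x\in X(\mathbf D)$, such that:

1. $D_{i_a}=E_a$ for all $a$;
2. every $i_a$ with $a>1$ has a neighbor $i_b$, with $b<a$, for which $\|x_{i_a}-x_{i_b}\|\ge\rho-1$.

Write $|\sigma|=t$, and let $\Phi(Y)=\sum_\sigma 2^{|\sigma|}$, summed over all taut sequences of $Y$.

Fix a base vertex $\mathbf Z\in Y$. Let $\mathbf Z[\sigma]$ be the tuple obtained from $\mathbf Z$ by putting each listed agent $i_a$ in region $E_a$.

**Lemma 7.** Let $\sigma$ be a taut sequence of $Y$ with witness $(\mathbf D,x)$. Then $\sigma$ is a prefix of a taut sequence $\sigma'$ such that $\mathbf Z[\sigma']$ and $\mathbf D$ lie in the same $(i_1,E_1)$-facet.

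*Proof.* See Appendix G. ∎

**Lemma 8.** If $p\ge1$ agents are unpinned, then $\operatorname{len}(Y)\le6^{p-1}\Phi(Y)$.

*Proof.* See Appendix H. ∎

**Lemma 9.** $\Phi(Y)\le n(CN\rho)^{N-1}$. If $\mathcal G$ is a chain, then $\Phi(Y)\le n(C\rho)^{N-1}$.

*Proof.* See Appendix I. ∎

**Lemma 10.** Let Assumptions 1 and 2 hold. Every initial formation with a connected neighbor graph has a translate that admits solvable reach-avoid tasks with $M^\star\ge n(c\rho)^{N-1}$.

*Proof.* See Appendix J. ∎

**Theorem 2.** Under Assumption 1, every solvable reach-avoid instance satisfies
$$M^\star\le n(CN\rho)^{N-1},$$
and $M^\star\le n(C\rho)^{N-1}$ if $\mathcal G$ is a chain. If Assumption 2 also holds, then every connected neighbor graph that arises from initial positions has a solvable reach-avoid instance with
$$M^\star\ge n(c\rho)^{N-1}.$$

*Proof.* Let $A_i$ be the set of free regions of agent $i$, and take a solution. Its initial tuple and the $N$ tuples at which the agents first enter their goals lie in one component $Y$ of $\mathcal P(A)$. Join these tuples in chronological order by shortest paths. Execute the resulting walk by Property 1, and then resume the original solution.

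This gives $M^\star\le2N\operatorname{len}(Y)$. No agent is pinned, because each changes region in the solution. Lemmas 8 and 9 now give the upper bounds. The lower bound is Lemma 10. ∎

### D. Complexity

On the instance of Theorem 1, a plan that moves each agent by at most one region per step needs $M\ge n(c\rho)^{2(N-1)}$ steps, whatever their duration. The theorem also limits what can be gained by adding memory to the individual transition systems.

**Definition 6.** A *purely decentralized abstraction* of an instance consists of one finite WTS per agent, with state set $S_i$ and a common step duration $T$. Each state is assigned a region, and many states may share one. A run is *satisfying* if its sequence of regions, with immediate repetitions deleted, is infinite and satisfies $\varphi_i$. Two conditions are required:

1. every agent has a satisfying run;
2. for every choice of one satisfying run per agent, there is a solution in which each agent occupies the region of its $\mu$-th state at time $\mu T$ and changes region at most once per step.

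Condition 2 is what allows the agents to plan independently. The transition systems of [1] are meant to be used in this way, with $|S_i|=n$.

**Corollary 1.** Every purely decentralized abstraction of the instance of Theorem 1 has
$$|S_N|\ge n(c\rho)^{2(N-1)} .$$

*Proof.* Take a Büchi automaton for $\psi$, with $q$ states. Pair a satisfying run of agent $N$ with an accepting run of the automaton, which advances whenever the region changes. Delete all cycles of pairs before the first goal state. The result is a satisfying run that reaches the goal within $q|S_N|$ steps.

By condition 2, there is a solution in which agent $1$ changes region at most $q|S_N|$ times before agent $N$ enters its goal. Since $q$ is an absolute constant, Theorem 1 gives the claim. ∎

## V. Illustrative Example

To see the counter at work, take $m=2$, so that $(\delta_0,\dots,\delta_4)=(-1,1,-2,2,1)$. During one passage of agent $k+1$, the solution of Lemma 6 takes the driver of agent $k$ through the values
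$$s=2,\,3,\,2,\,4,\,2,\,1,\,2,\,1,\,3,\,1,\,0 .$$
These are $m(2m+1)=10$ passages. For each of them, agent $k+1$ waits at a different place in its roadmap. With three agents, one passage of agent $3$ forces $100$ passages of agent $1$.

In the simulation of [1], the sensing radius is comparable to the side of the workspace. If $N$ is fixed and $\rho/\ell$ is a small constant, then $\rho^2$ is of order $n$. The worst-case horizons for a chain are then as follows.

| Tasks | $N=2$ | $N=3$ | Fixed $N$ |
|---|---|---|---|
| Reach-avoid | $\Theta(n^{3/2})$ | $\Theta(n^2)$ | $\Theta(n^{(N+1)/2})$ |
| Formula of Theorem 1 | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^N)$ |

## VI. Conclusions and Future Work

For weakly coupled agents in a large square workspace, link preservation together with one fixed formula can force plans as long as the product system, up to a constant factor per agent. A purely decentralized abstraction must then be equally large. For reach-avoid tasks, the exponent of the sensing radius is exactly halved.

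Theorem 2 bounds the length of a plan, and we have not shown that one can be computed in comparable time. Two other questions remain open: whether the factor $N^{N-1}$ is needed for general graphs, and whether Theorem 1 holds for every connected graph.

## Appendix A: Proof of Lemma 1

Take a solution and, for each agent, an accepting run of its automaton. Consider the walk in $\mathcal P$ up to the moment when the last agent first enters its goal.

Annotate each vertex of the walk with the current automaton states and with the set of agents that have already visited a goal. This set takes at most $N+1$ values along the walk. Whenever an annotated vertex repeats, delete the part in between.

At most $(N+1)q^Nn(C\rho)^{2(N-1)}$ vertices remain. Execute the shortened walk by Property 1 and then resume the original solution. All goals are still visited, and all automaton runs are still accepting. ∎

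## Appendix B: Proof of Lemma 2

Divide every arc longer than $1$ into equal arcs of length between $1/2$ and $1$. Add a loop at the final node. Each square of the unit grid now contains at most $4K$ nodes.

Choose $\kappa$ so large that each such square contains $4K$ pairwise nonadjacent regions, together with their adjacent regions. Assign to each node its own such region in its square, called its *checkpoint*. No two checkpoints are adjacent. Color the nodes greedily with $O(K)$ colors so that nodes of equal color are more than $20$ apart.

For each color $\chi$ introduce three propositions:

- $\mathrm{at}_\chi$ holds at the checkpoints of nodes of color $\chi$;
- $\mathrm{next}_\chi$ holds at the checkpoints of their successors;
- $\mathrm{near}_\chi$ holds in the regions contained in a disk of radius $4$ about a node of color $\chi$.

With $\mathrm{at}=\bigvee_\chi\mathrm{at}_\chi$, define
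$$\psi=\square\bigwedge_\chi\Big(\mathrm{at}_\chi\to\bigcirc\big((\mathrm{near}_\chi\wedge\neg\mathrm{at})\ \mathcal U\ \mathrm{next}_\chi\big)\Big).$$
The agent starts at the center of the checkpoint of the start node. Its goal is the checkpoint of the final node.

(a) Suppose that the agent leaves the checkpoint of a node $a$ of color $\chi$. Until it reaches another checkpoint, it stays in regions labeled $\mathrm{near}_\chi$. By continuity and the coloring, these lie in the disk about $a$.

The next checkpoint is labeled $\mathrm{next}_\chi$. It thus belongs to a successor $b$ of some node of color $\chi$, and lies within $1+\sqrt2$ of that node. By the coloring, that node is $a$. Let the tour traverse $a\to b$ between the two entry times. During this interval the agent is within $4$ of $a$, and the tour is within $1$ of $a$.

(b) For an arc $a\to b$, join the two checkpoints by adjacent regions along a segment. Any other checkpoint on the way can be bypassed through the six regions around it. For the loop, step into an adjacent region and back. These paths stay within distance $4$ of $a$.

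Let the agent follow them from center to center, in proportion to the progress of the tour. Afterwards let it repeat the loop forever. A uniform slowdown makes its speed at most $1$. ∎

## Appendix C: Proof of Lemma 3

First consider an idealized station with $r=1$ and $\omega^k=1$. A *leg* is a segment from $0$. Agent $k$ has gate legs ending at $g_a$, key legs ending at $\omega b_a$, and a bay leg ending at $\omega^{-1}/2$. The legs of agent $k+1$ are obtained by multiplying by $\omega$. Note that $|b_a|<1/2$.

*For (G1).* The gate $\omega g_a$ makes an angle of more than $90^\circ$ with the gate legs and the bay leg of agent $k$. Its distance from them is therefore $\beta>1$.

It makes an angle of more than $49^\circ$ with every ray whose argument is an odd multiple of $\pi/3$. Its distance from these rays exceeds $\beta\sin49^\circ>1.1$. The remaining parts of the corridors, and the other stations, are at distance at least $3-\beta>1$.

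If $\eta=0$, its distance from a key leg $a'\ne a$ exceeds $\beta-(\beta-1)=1$, by the strict triangle inequality. Fix $\eta>0$ so small that this remains true.

*For (G2).* The gates of agent $k$ make an angle of more than $90^\circ$ with the gate legs of agent $k+1$. The distance is again $\beta$.

*For (G3).* We have $|g_a-b_a|=1-\eta$ and $|b_a|<1/2$. Hence the whole leg $[0,\omega g_a]$ is at distance less than $1$ from $\omega b_a$.

*For (G4).* The bay leg of agent $k+1$ ends at $1/2$. This point has distance $\sqrt3/2$ from $\omega^{-1}/2$, and distance exactly $1$ from $g_{\mathsf w}$ and $g_{\mathsf r}$. Its distance from $g_1$ and $g_2$ is less than $1$, because their arguments are smaller in absolute value. By convexity, it is at distance less than $1$ from every point of the bay leg and of gate legs $1$ and $2$ of agent $k$. Finally, key legs and bay legs have length at most $1/2$.

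The required inequalities are all strict, so they hold with a common margin $\theta>0$.

In the actual station, $h_v=7r/25+O(m)$ and $\xi_v=r/2+O(m)$. Hence every arc lies within $O(m)$ of its scaled leg. Tips and tracks lie within $O(m)$ of the end of their leg. Central arcs and the endpoints of trips lie within $2H$ of the center. Choose $\varepsilon$ so that these deviations are below $\theta r/4$ and $r/4\le h_v\le r/3$. Then (G1)–(G4) hold once $\theta r/2>10$.

For the congestion, split the arcs of a station into a bounded number of families. Each family is a single arc, a straight path whose arcs have length at least $1$, or a set of parallel segments.

Parallel families other than the tracks consist of vertical translates at spacing at least $1$. For small $\varepsilon$, their direction makes an angle of at least $15^\circ$ with the vertical. The tracks are vertical, and at most two share a line. Distinct track lines are at least $50$ apart, because $d\xi/dh\ge1/4$. Thus a unit square meets a bounded number of arcs from each family. ∎

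## Appendix D: Proof of Lemma 4

The two tips have abscissa $73r/50$. Their ordinates are $7r/25+400s$ and $-7r/25+400s'$.

(a) Every point of the bay has abscissa at most $\xi_v$. Its horizontal distance from either tip is thus at least $\sqrt{r^2-h_v^2}$. If it is not far from that tip, then the vertical distance is at most
$$\sqrt{h_v^2+20r+100}\le h_v+42 ,$$
where we used $h_v\ge r/4$.

Let $y$ and $y'$ be the ordinates of agent $k+1$ at the two visits. Then
$$y\ge400s-200\delta_v-142,\qquad y'\le400s'+200\delta_v+142 .$$
The ordinate never decreases along the bay, so $y\le y'$. Hence $s-s'\le\delta_v+284/400$. Since $s$, $s'$ and $\delta_v$ are integers, $s-s'\le\delta_v$.

(b) Take the point of the track with ordinate $200(s+s')\in[0,800m]$. Its vertical distance from each tip is $h_v-100$. Its squared distance from each tip is therefore
$$r^2-200h_v+10^4\le r^2-50r+10^4<(r-10)^2$$
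for $r>330$. By (G4) the point is also close to $o_s$ and $o_{s'}$. The claim follows by convexity. ∎

## Appendix E: Proof of Lemma 5

By (G1), agent $k$ is on the trip to key $\mathsf w$ when the passage of agent $k+1$ begins. It is on the trip to key $\mathsf r$ of the same station when that passage ends. These trips occur only in Open and Close, and Close is entered only from Read$(0)$.

In between, agent $k$ therefore makes consecutive passages $\pi_1,\dots,\pi_J$, where $\pi_j$ leads from Write$(s_{j-1})$ to Read$(s_j)$. Here $s_0=m$, $s_J=0$, and $s_j\ge1$ for $j<J$.

By (G2), agent $k+1$ is in a bay at both ends of each $\pi_j$. To get from one bay to the next, it must visit gate $1$ and then gate $2$. By (G1), it can do neither before $\pi_1$ or during any $\pi_j$. So it stays in one bay throughout $\pi_j$. Let $\nu_j$ be the number of laps it has completed by then. We have $\nu_1=0$.

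Between $\pi_j$ and $\pi_{j+1}$, agent $k$ makes one trip to key $1$ and then one trip to key $2$. By (G1), agent $k+1$ cannot visit gate $1$ after gate $2$ in this period. Hence $\nu_{j+1}-\nu_j\in\{0,1\}$.

Extend $\delta_v$ periodically, and put $\Delta(\nu)=\delta_0+\dots+\delta_\nu$ and $\Delta(-1)=0$. We show by induction that
$$s_j\ge m-\Delta(\nu_j).$$
Let $j'$ be the first index with $\nu_{j'}=\nu_j$. Then $s_{j'-1}\ge m-\Delta(\nu_j-1)$, by the induction hypothesis or because $j'=1$. Apply Lemma 4(a) to the start of $\pi_{j'}$ and the end of $\pi_j$. This gives the claim.

One period of the $\delta_v$ has sum $1$, and all shorter initial sums are at most $0$. Thus $\Delta(\nu)\le\lfloor(\nu+1)/(2m+1)\rfloor$. Since $s_J=0$, we obtain $J\ge\nu_J+1\ge m(2m+1)$. ∎

## Appendix F: Proof of Lemma 6

An agent is *at rest* if it is at the start of Open or at the end of Close. Both nodes lie at the center. We prove the following statement by induction on $k$.

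**(H$_k$)** For all $s\ge1$ and $s'$, agent $k$ can go from the start of Write$(s)$, through its register, to the end of the first trip of Read$(s')$. Agents $1,\dots,k-1$ begin at rest and finish at the end of Close. Neighbors among $1,\dots,k$ are always close.

For $k=1$ there is no constraint. Assume (H$_k$). To prove (H$_{k+1}$), first move agent $k$ to the tip of Open. Agent $k+1$ makes its Write trip, which (G3) permits, and goes to the start of lap $0$. Agent $k$ then goes to the start of Write$(m)$.

Suppose now that agent $k+1$ is at the start of lap $v$ and agent $k$ is at the start of some route Write$(e)$. Perform the following round.

1. Agent $k+1$ moves to the point of track $v$ that Lemma 4(b) provides for $e$ and $e-\delta_v$.
2. It waits there while (H$_k$) is carried out for $e$ and $e-\delta_v$. The two agents remain close by Lemma 4(b) and (G4).
3. Agent $k+1$ moves to the end of the bay.
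4. For $a=1$ and then $a=2$, agent $k$ goes to the tip at key $a$. Agent $k+1$ visits gate $a$ and returns toward the center, and then agent $k$ completes its trip.

In steps 1, 3 and 4 the two agents are close by (G3) and (G4). Outside step 2, the lower agents rest at the center, and agent $k$ uses only central arcs and trips to keys. Their links are therefore covered by (G4).

A cycle of laps that begins with a value $e\in\{1,\dots,m\}$ produces the values
$$e+1,\ e,\ e+2,\ e,\ \dots,\ e+m,\ e,\ e-1 .$$
Starting from $m$, the value thus stays in $\{1,\dots,2m\}$ until it becomes $0$ at the end of the $m$-th cycle.

Agent $k+1$ is then at the exit of its register, and agent $k$ is at the start of Close. Agent $k$ goes to the tip of Close. Agent $k+1$ goes to Read$(s')$ and makes its first trip, and agent $k$ finishes Close. This proves (H$_{k+1}$).

For the whole instance, contract the initial line of agents uniformly to the first center. In each station, agent $N$ runs Open, uses (H$_N$) with $s=m$ and $s'=0$, and finishes Read$(0)$ and Close. All agents are then at the end of Close, and they travel along the next corridor together. ∎

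## Appendix G: Proof of Lemma 7

Take a path in $Y$ from $\mathbf D$ to $\mathbf Z$. By Property 1 it can be executed by a motion $\gamma$ that starts at $x$ and satisfies (3).

We modify this motion. Agents listed in $\sigma$ are *frozen*: they keep their positions and their regions. The other agents follow $\gamma$ and its sequence of regions. As soon as an unfrozen agent is at distance at least $\rho-1$ from a frozen neighbor, we freeze it and append it to the list with its current region. Simultaneous events are processed one at a time.

The modified motion satisfies (3). A link between two unfrozen agents has the same length as in $\gamma$. Hence every link is shorter than $\rho$ when its first endpoint freezes. From then on, its other endpoint moves only while the length is below $\rho-1$.

At every switching time, the modified configuration lies in the sets of both the old and the new tuple. The tuples therefore form a walk in $\mathcal P(A)$. This walk starts at $\mathbf D$ and keeps agent $i_1$ in $E_1$. It ends at $\mathbf Z[\sigma']$, where $\sigma'$ is the final list. The final configuration is a witness for $\sigma'$. ∎

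## Appendix H: Proof of Lemma 8

We use induction on $p$. If $p=1$, distinct vertices of $Y$ give distinct taut sequences of length one. Hence $\operatorname{len}(Y)\le\Phi(Y)$.

Let $p\ge2$, and take two vertices of $Y$. Choose facets $F_1,\dots,F_J$ such that $F_1$ contains the first vertex, $F_J$ contains the second, and consecutive facets share a vertex or are joined by an edge. Such sequences exist because every vertex lies in a facet. Take $J$ minimal.

If a facet shares vertices with both $F_j$ and $F_{j'}$, then $|j-j'|\le2$. Otherwise it could replace the facets between them. So every facet meets at most three of the $F_j$.

Each $F_j$ has $p-1$ unpinned agents. By induction, the two given vertices are joined by a walk whose number of vertices is at most
$$\sum_j\operatorname{len}(F_j)\le6^{p-2}\sum_j\Phi(F_j).$$

A taut sequence $\sigma$ of $F_j$ is also a taut sequence of $Y$, with a witness in $F_j$. Apply Lemma 7 in $Y$ to this witness, and charge the pair $(j,\sigma)$ to the resulting $\sigma'$.

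Fix $\sigma'$. It determines its first pair $(i_1,E_1)$, and hence the $(i_1,E_1)$-facet that contains $\mathbf Z[\sigma']$. If $(j,\sigma)$ is charged to $\sigma'$, then this facet meets $F_j$. There are thus at most three possible values of $j$. Moreover, $\sigma$ is a prefix of $\sigma'$. Therefore
$$\sum_j\Phi(F_j)\le\sum_{\sigma'}3\sum_{t=1}^{|\sigma'|}2^t\le6\,\Phi(Y).\qquad∎$$

## Appendix I: Proof of Lemma 9

There are at most $Nn$ choices for the first pair of a taut sequence. There are at most $N$ choices for each further agent. In a chain there are at most two, because the listed agents always form an interval.

Given the earlier pairs and the next agent, let $z_1,\dots,z_d$ be the centers of the regions of its listed neighbors. Put $\phi(y)=\max_b\|y-z_b\|$. In a witness, the largest distance from the agent to a listed neighbor lies in $[\rho-1,\rho)$. Its region is therefore contained in
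$$\{y:\rho-3\le\phi(y)\le\rho+2\}.$$

We have $\|\nabla\phi\|=1$ almost everywhere. The sublevel sets of $\phi$ in this range are convex and lie in a disk of radius $\rho+2$. Their perimeters are thus at most $2\pi(\rho+2)$. By the coarea formula, the displayed set has area at most $10\pi(\rho+2)$. It contains at most $C\rho$ regions.

Summing over the lengths $t\le N$ with weights $2^t$ gives both bounds. ∎

## Appendix J: Proof of Lemma 10

Lengths are again measured in region widths. Let $m=\lfloor\rho/20\rfloor$, and let $d$ be a multiple of $5$ between $2N\rho$ and $3N\rho$. Since $\mathcal G$ is connected, (3) keeps any two agents within distance $d/2$.

*Construction.* A station is a translate of the rectangle $[-(N+1)d,(N+1)d]\times[-d,d]$. In it, agent $k$ has the $2m+1$ *strands*
$$[-kd,kd]\times\{5j\},\qquad 0\le j\le2m .$$
Consecutive strands are joined alternately at their right and left ends, beginning on the right. The first strand is extended to the left side of the rectangle, and the last strand to the right side.

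Place at least $cn/(N^3\rho^2)$ stations in $W$, with gaps of width $d$. Connect them in series by paths outside the stations, the same for all agents. This is done so that each agent $k$ obtains a simple axis-parallel curve $\Gamma_k$ with vertices in $5\mathbb Z^2$. At the beginning of the curves, and away from their other parts, attach a square of side $2d$ that contains the initial formation.

The free regions of agent $k$ are those that meet $\Gamma_k$ or this square. Its goal is a region at the end of $\Gamma_k$. Regions have diameter less than $2$, and disjoint edges of the grid $5\mathbb Z^2$ are at least $5$ apart. The free regions therefore offer no shortcut between strands.

*Solvability.* Contract the formation to the beginning of the curves. Outside the stations, let all agents move together. Inside a station, let them keep a common abscissa, so that their distances are at most $10m\le\rho/2$.

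We show by induction that agents $1,\dots,k$ can cross from the left of all their zigzags to the right with a common abscissa in $[-kd,kd]$. This is clear for $k=1$. While agent $k+1$ traverses a strand, the lower agents perform their crossing, forward or backward as required. Agent $k+1$ follows their abscissa along its current strand. At the end of the strand they wait while it moves to the next one. This completes the induction.

After reaching the goal, the agents shuttle together between two free regions forever.

*Lower bound.* A *sweep* of agent $k$ is a motion along one strand from abscissa $-(kd-2)$ to $kd-2$, or conversely. Consider a sweep of agent $k+1$. At its two ends, agent $k$ is in the same station, with abscissas of opposite signs and of absolute value at least
$$(k+1)d-2-d/2>kd+2 .$$
Agent $k$ has therefore crossed its entire zigzag and made at least $2m+1$ sweeps.

Agent $N$ makes $2m+1$ sweeps in every station before it reaches its goal. Hence agent $1$ makes at least $(2m+1)^N$ sweeps per station, each of duration at least $\rho/3$. It follows that
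$$M^\star\ge\frac{cn}{N^3\rho^2}\,(2m+1)^N\,\frac\rho3 .$$
Since $2m+1\ge\rho/20$ and $N\ge2$, this is at least $n(c\rho)^{N-1}$ for a smaller absolute constant $c$. ∎

## References

[1] A. Nikou, S. Heshmati-alamdari, C. Verginis, and D. V. Dimarogonas, "Decentralized Abstractions and Timed Constrained Planning of a General Class of Coupled Multi-Agent Systems," arXiv preprint, March 2017.

[2] A. Nikou, D. Boskos, J. Tumova, and D. V. Dimarogonas, "On the Timed Temporal Logic Planning of Coupled Multi-Agent Systems," arXiv:1709.06888, 2017.

[3] D. Tateo, J. Banfi, A. Riva, F. Amigoni, and A. Bonarini, "Multiagent Connected Path Planning: PSPACE-Completeness and How to Deal with It," *AAAI Conference on Artificial Intelligence*, pp. 4735–4742, 2018.

[4] I. Calviac, O. Sankur, and F. Schwarzentruber, "Improved Complexity Results and an Efficient Solution for Connected Multi-Agent Path Finding," *International Conference on Autonomous Agents and Multiagent Systems (AAMAS)*, 2023.

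[5] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler, "Exact Algorithms for Multiagent Path Finding with Communication Constraints on Tree-Like Structures," *Journal of Artificial Intelligence Research*, vol. 85, article 36, 2026.

[6] S. Har-Peled and B. Raichel, "Fréchet Distance Revisited and Extended," arXiv:1202.5610, 2012.

[7] J. Conradi, I. van der Hoog, F. Uldahl, and E. Rotenberg, "Tight Fréchet Bounds for λ-Low-Density Curves," arXiv:2604.24135, 2026.

[8] D. G. Larman, "Paths on Polytopes," *Proceedings of the London Mathematical Society*, ser. 3, vol. 20, pp. 161–178, 1970.

[9] D. Barnette, "An Upper Bound for the Diameter of a Polytope," *Discrete Mathematics*, vol. 10, pp. 9–13, 1974.

[10] J. E. Goodman, J. Pach, and C. K. Yap, "Mountain Climbing, Ladder Moving, and the Ring-Width of a Polygon," *American Mathematical Monthly*, vol. 96, no. 6, pp. 494–510, 1989.

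[11] K. Buchin, T. Ophelders, and B. Speckmann, "SETH Says: Weak Fréchet Distance Is Faster, but Only If It Is Continuous and in One Dimension," *ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2019.

[12] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.
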